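\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\title{Two-Sided Krylov Break Times for Diffuse Spectra\\ from Ritz Spacings and Harmonic Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m$-step Lanczos approximation to quantum dynamics is reliable only for a limited time. A Lieb--Robinson estimate bounds this time from below by about $\tau_m=\sum_{j<m}1/b_j$, but it does not say when the approximation fails. We give bounds in both directions. For any Hamiltonian and any probe with finite energy moments, the error up to time $t$ is small if most of the weight lies where the Ritz values are spaced much more finely than $1/t$. Conversely, suppose that the spectral measure is diffuse at scale $1/t$, a quantitative condition that excludes sharp lines. Then weight on sparse Ritz values forces an error on every vector of the Krylov subspace, and on every guaranteed prediction of the return amplitude. The two time scales differ by powers of $\log(1/\epsilon)$ and constant factors in the tolerance $\epsilon$.

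Suppose further that the spectral measure $\mu$ has compact support $K$, is diffuse at all small scales, and obeys a power-law lower bound on balls centered in $K$. Then at every large time, up to powers of $\log t$,
\[
   \langle n^p\rangle(t)\approx\int \omega\big((E-1/t,E+1/t)\big)^{-p}\,\dd\mu(E),\qquad p>0,
\]
where $n$ is the Krylov index and $\omega$ is the harmonic measure of $K$. This covers every non-atomic self-similar measure. For the middle-third Cantor measure, all transport exponents lie strictly between the dimension of the spectrum and one. In the same class, for hoppings bounded below and $\log m\ll\log(1/\epsilon)\ll m$, the break time is asymptotic to $\tau_m$ if and only if $K$ is an interval.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Lanczos recursion turns a Hamiltonian $H$ and a normalized probe $|v_0\rangle$ into a Jacobi chain with hoppings $b_j$. Stopping after $m$ steps leaves an $m\times m$ matrix $J_m$, which acts on
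\[
   \KK_m=\mathrm{span}\{|v_0\rangle,H|v_0\rangle,\dots,H^{m-1}|v_0\rangle\}.
\]
One wants to know how long $J_m$ reproduces the dynamics, preferably from $J_m$ alone.

Matsuura, Kawamura, Salfi, and Iso~\cite{MKSI} studied this question for the return amplitude $A(t)=\langle v_0|\e^{-\ii Ht}|v_0\rangle$ and its truncation $A_m(t)$. For hoppings bounded above and below, they showed that the break time
\begin{equation}\label{eq:tstar}
   t_\ast(m;\epsilon)=\inf\{t\ge0\colon |A(t)-A_m(t)|>\epsilon\}
\end{equation}
is at least $\tau_m[1-o(1)]$, where $\tau_m=\sum_{j<m}1/b_j$. They discussed the converse only for the homogeneous chain and its summable perturbations. This leaves two questions. Is there a computable time scale that is both necessary and sufficient? Which feature of the spectrum determines it?

We study three errors together.

\begin{definition}[Errors and break times]\label{def:errors}
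Let $\psi(t)=\e^{-\ii Ht}|v_0\rangle$, and let $\psi_m(t)=\e^{-\ii J_mt}|v_0\rangle\in\KK_m$. Set
\[
   \EE^{\rm tail}_m(t)=\dist(\psi(t),\KK_m)^2,\quad
   \EE^{\rm state}_m(t)=\|\psi(t)-\psi_m(t)\|^2,\quad
   \EE^{\rm ret}_m(t)=\sup|A'(t)-A_m(t)|.
\]
The supremum runs over the return amplitudes $A'$ of all systems with the same $J_m$. We write $\EE_m$ for any one of the three. Its break time is $\inf\{t\ge0\colon\EE_m(t)>\epsilon\}$.
\end{definition}

\noindent
For bounded $H$, the first error is the probability of finding the excitation at a site $n\ge m$. The second is the error of the Lanczos propagator. The third is the best bound on $|A-A_m|$ that can be guaranteed from $J_m$. The actual difference $|A-A_m|$ may be smaller, because contributions from different energies can cancel.

Our first result is that all three errors are controlled by the spacing of the Ritz values, which are the eigenvalues of $J_m$. Weight lying where this spacing is much smaller than $1/t$ is propagated correctly on every Jacobi chain, bounded or not (Theorem~\ref{thm:cone}). Weight lying where the spacing is much larger than $1/t$ produces an error of comparable size, provided that this weight is diffuse (Theorem~\ref{thm:sat}).

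Our second result expresses the answer through the spectral measure $\mu$. Assume that $\mu$ has compact support $K$, is diffuse at all small scales, and gives at least a power of $r$ to each ball of radius $r$ centered in $K$. Let $\omega$ be the harmonic measure of $K$. Then the Krylov depth needed at energy $E$ and time $t$ is, up to powers of $\log t$,
\begin{equation}\label{eq:ell}
   \ell(E,t)=\frac{1}{\omega\big((E-1/t,\,E+1/t)\big)}
\end{equation}
(Theorem~\ref{thm:harm}). The light cone thus depends only on the spectrum as a set, and the probe only decides how the energies are weighted. For the same class we determine the break time~\eqref{eq:tstar} itself at small tolerances. When the hoppings are bounded below, we also decide exactly when it is asymptotic to $\tau_m$ (Theorem~\ref{thm:precise}).

\paragraph{Relation to previous work.}
Error estimates for Lanczos time evolution go back to~\cite{ParkLight,HL}, and computable versions appear in~\cite{JAK,Ruffinelli}. These estimates, and the propagation bounds of~\cite{MKSI,Martinez}, serve as sufficient conditions for accuracy. For general spectra, lower bounds on spreading in terms of the dimensions of $\mu$ are due to Guarneri and others~\cite{Guarneri,Last,BGT}. Upper bounds through transfer matrices at complex energies are due to Damanik and Tcheremchantsev~\cite{DT}. The two kinds of bound do not match in general.

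Guarneri and Mantica~\cite{GM,Mantica} studied how a self-similar spectral measure determines the transport exponents of its Jacobi matrix. The relation $\beta(p)=D_{1-p}$ between these exponents and generalized dimensions was proposed by Mantica for Julia sets, and by Pi\'echon~\cite{Piechon} for quasiperiodic chains. Rigorous results for Julia sets are in~\cite{GSB,BSB}, and a lower bound for the Harper model is in~\cite{BGS}. For Julia sets $\mu=\omega$, so the different roles of the two measures are not visible. A recent preprint~\cite{Strings} suggests, as a heuristic, that the Krylov depth on a Cantor spectrum grows with the local dimension of $\omega$. Theorem~\ref{thm:harm} proves this under the assumptions above.

The convergence of Ritz distributions to $\omega$ is classical~\cite{StahlTotik,Kuijlaars}; we need a local version of it. We also use an inequality of Erd\H{o}s and Tur\'an~\cite{ET} and the duality for truncated moment problems~\cite{KS}. The main new step is the proof of Theorem~\ref{thm:sat}. It shows that a vector of $\KK_m$, viewed as a function of energy, cannot oscillate many times in a region with few Ritz values.

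Section~\ref{sec:jacobi} fixes notation. Sections~\ref{sec:cone} and~\ref{sec:sat} give the light-cone bound and its converse. Section~\ref{sec:harm} passes to harmonic measure. Section~\ref{sec:examples} treats examples, Section~\ref{sec:discussion} discusses consequences and scope, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{Jacobi chain and Ritz spacing}\label{sec:jacobi}

Let $H$ be self-adjoint, possibly unbounded, and let $\mu$ be the spectral measure of the probe. We assume throughout that all moments of $\mu$ are finite and that its support has more than $m$ points. We identify the cyclic subspace with $L^2(\mu)$. The chain sites $|n\rangle$ become the orthonormal polynomials $p_n$, which satisfy
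\[
   xp_n=b_np_{n+1}+\alpha_np_n+b_{n-1}p_{n-1}.
\]
The space $\KK_m$ consists of the polynomials of degree less than $m$, and $\psi(t)$ is the function $\e^{-\ii tx}$.

The Ritz values $\theta_1<\dots<\theta_m$ are the zeros of $p_m$. The spectral measure of $J_m$ is the Gauss rule $\mu_m=\sum_jw_j\delta_{\theta_j}$, and $\psi_m(t)$ is the polynomial that interpolates $\e^{-\ii tx}$ at the Ritz values.

Knowing $J_m$ is equivalent to knowing the moments of $\mu$ through order $2m-1$. Let $\MM_m$ be the set of probability measures on $\R$ with these moments. It contains $\mu$ and $\mu_m$, and the supremum in Definition~\ref{def:errors} is taken over it. The Lagrange polynomials $L_j\in\KK_m$, defined by $L_j(\theta_i)=\delta_{ij}$, satisfy
\begin{equation}\label{eq:orth}
   \int L_iL_j\,\dd\sigma=w_j\delta_{ij},\qquad\sigma\in\MM_m.
\end{equation}

Write $B(x,r)=(x-r,x+r)$. For $r>0$, an integer $k\ge1$, and a measure $\sigma$, define
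\[
   N_m(x,r)=\#\{j\colon|\theta_j-x|\le r\},\qquad
   W_\sigma(r,k)=\sigma\{x\colon N_m(x,r)\le k\}.
\]
Thus $W_\sigma(r,k)$ is the weight of the region in which the mean Ritz spacing is of order $r/k$ or larger. We abbreviate $W_m=W_{\mu_m}$, which is computed by diagonalizing $J_m$.

For comparison, the homogeneous chain with hopping $b$ has Ritz density $m/(\pi\sqrt{4b^2-E^2})$. At the band center this equals $\tau_m/2\pi$. The Ritz density can therefore be viewed as an energy-resolved version of the transport time.

\section{Light-cone bound in terms of Ritz values}\label{sec:cone}

We begin with the sufficient condition. It needs no assumption on the spectral type or on the size of the hoppings.

\begin{theorem}[Light-cone bound]\label{thm:cone}
There is an absolute constant $C$ with the following property. For all $r>0$, all integers $k\ge1$, and all $\sigma\in\MM_m$, each of the three errors satisfies
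\begin{equation}\label{eq:cone}
   \EE_m(t)\le8\,W_\sigma(r,k)+C\e^{-k/100}\qquad\text{for }|t|\le\frac{k}{100\,r}.
\end{equation}
Moreover, for all $\sigma,\sigma'\in\MM_m$,
\begin{equation}\label{eq:transfer}
   W_{\sigma'}(4r,k)\le W_\sigma(r,k)+C\e^{-k/100}.
\end{equation}
\end{theorem}

\noindent
Taking $\sigma=\mu_m$ gives a computable bound. Equation~\eqref{eq:transfer} says that the true and truncated measures assign nearly the same weight to the sparse region.

The proof is in Appendix~\ref{app:cone}. Each Ritz value near $E$ makes a Lagrange polynomial grow by a fixed factor between $E$ and $E+\ii r$. With $k$ such values, the resolvent at $E+\ii r$ can be approximated in $\KK_m$ to accuracy $\e^{-ck}$. Cauchy's formula transfers this estimate to the propagator.

\section{Saturation and spectral capture}\label{sec:sat}

The bound~\eqref{eq:cone} cannot always be reversed. An isolated eigenvalue may be captured by a single Ritz value, and it then causes no error for a very long time. The following condition excludes such sharp lines.

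\begin{definition}[Diffuse measure]
Fix $C_0\ge1$ and $0<\gamma\le1$. A finite measure $\nu$ is \emph{diffuse at the scales} $[r_0,R_0]$ if
\begin{equation}\label{eq:diffuse}
   \nu(B(x,r))\le C_0\,(r/R)^\gamma\,\nu(B(x,R))\qquad\text{for all }x\in\R,\quad r_0\le r\le R\le R_0.
\end{equation}
\end{definition}

\noindent
Only a range of scales is involved, so a finite system can satisfy the condition above its level spacing. The next theorem also allows us to discard any part of $\mu$ that violates it.

\begin{theorem}[Saturation]\label{thm:sat}
There are constants $c,C>0$, depending only on $C_0$ and $\gamma$, with the following property. Let $t>0$, let $k\ge1$ be an integer, and let $0\le\nu\le\mu$ be a measure that is diffuse at the scales $[c/t,\,Ck^{1/\gamma}/t]$. Then each of the three errors satisfies
\begin{equation}\label{eq:sat}
   \EE_m(t)\ge c\,W_\nu\big(Ck^{1+1/\gamma}/t,\;k\big)-C\,2^{-k}.
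\end{equation}
\end{theorem}

\noindent
The estimate holds at the given time $t$, without averaging.

The proof is in Appendix~\ref{app:sat} and has three steps. First, if any of the three errors is small, then some $P\in\KK_m$ has $|P(x)|\approx|2+\e^{-\ii tx}|$. Second, in a region with at most $k$ Ritz values, $|P|$ is exponentially close to a log-concave function times the modulus of a polynomial of degree less than $2k$. Third, such a product can follow the target on only $O(k)$ windows of length $1/t$, and a diffuse measure cannot concentrate on so few windows.

Together, the two theorems give a stopping rule and its converse. For $0<\epsilon<1/2$, put $k=\lceil C_1\log(1/\epsilon)\rceil$, with $C_1$ sufficiently large in terms of $C_0$ and $\gamma$. Define, with $\sup\emptyset=0$,
\[
   T_m(\delta)=\sup\{T>0\colon W_m(1/T,k)\le\delta\}.
\]

\begin{corollary}[Two-sided stopping rule]\label{cor:rule}
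All three errors are at most $\epsilon$ for
\[
   |t|\le\frac{k}{100}\,T_m(\epsilon/16).
\]
All three exceed $\epsilon$ at every time
\[
   t>C\,k^{1+1/\gamma}\,T_m(C\epsilon)
\]
at which $\mu$ has a part of mass at least $1-\epsilon$ that is diffuse at the scales of Theorem~\ref{thm:sat}. If $\mu$ is absolutely continuous, this proviso holds for all $t\ge t_0(\mu,\epsilon)$, with $\gamma=1$ and an absolute constant $C_0$.
\end{corollary}

\begin{proof}
The first statement is~\eqref{eq:cone} with $\sigma=\mu_m$. The second follows from~\eqref{eq:sat}, because~\eqref{eq:transfer} gives
\[
   W_\nu(r,k)\ge W_\mu(r,k)-\epsilon\ge W_m(4r,k)-\epsilon-C\e^{-k/100}.
\]

Now let $\mu$ have density $w$. The required scales lie in a range $[r_0,nr_0]$, where the integer $n$ is fixed and $r_0\to0$ as $t\to\infty$. Divide $\R$ into cells, each made of $n$ intervals of length $r_0$. Keep a cell if the masses of its $n$ intervals are within a factor of two of one another. The restriction of $\mu$ to a kept cell satisfies~\eqref{eq:diffuse} with $\gamma=1$ and an absolute constant, and~\eqref{eq:diffuse} is preserved under sums. In a discarded cell, the largest and smallest of the $n$ masses differ by at least $1/(2n)$ times the mass of the cell. The total discarded mass is therefore at most $2n\|w(\cdot+r_0)-w\|_1$, which tends to zero.
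\end{proof}

\section{Harmonic measure as the transport metric}\label{sec:harm}

We now eliminate the Ritz values. Throughout this section we assume:
\begin{quote}
\textbf{(H)} The support $K$ of $\mu$ is compact, and~\eqref{eq:diffuse} holds for $\mu$ whenever $0<r\le R\le1$. There are $c,D>0$ such that $\mu(B(x,r))\ge cr^D$ for all $x\in K$ and $0<r\le1$.
\end{quote}
Some lower bound of this kind is needed, since otherwise $K$ could be enlarged by adding weight too small to matter. Constants may now depend on $\mu$.

Let $\omega$ be the harmonic measure of $K$ seen from infinity, that is, its equilibrium measure. The corresponding Green function is
\[
   g(z)=\int\log|z-x|\,\dd\omega(x)-\log\capa K.
\]

\subsection{Light cone and transport exponents}

Let $\ell(E,t)$ be given by~\eqref{eq:ell}, and let $\langle n^p\rangle(t)=\sum_nn^p|\langle n|\psi(t)\rangle|^2$. The case $p=1$ is the Krylov, or spread, complexity.

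\begin{theorem}[Harmonic light cone]\label{thm:harm}
Assume \textup{(H)} and fix $q>0$. There are $c,C,t_0>0$ such that, for all $t\ge t_0$ and $m\ge1$, each of the three errors satisfies
\begin{align}
   \sup_{|s|\le t}\EE_m(s)&\le8\,\mu\Big\{E\colon\ell(E,t)\ge\frac{m}{C\log t}\Big\}+t^{-q},\label{eq:harmup}\\
   \EE_m(t)&\ge c\,\mu\big\{E\colon\ell(E,t)\ge Cm(\log t)^{1/\gamma}\big\}-t^{-q}.\label{eq:harmlow}
\end{align}
Moreover, for every $p>0$ and all sufficiently large $t$,
\begin{equation}\label{eq:moments}
   \frac{c_p}{(\log t)^{p/\gamma}}\int\ell(E,t)^p\,\dd\mu(E)\le\langle n^p\rangle(t)\le C_p(\log t)^p\int\ell(E,t)^p\,\dd\mu(E).
\end{equation}
\end{theorem}

\noindent
In particular, \eqref{eq:moments} determines the upper and lower transport exponents, which are the upper and lower limits of $\log\langle n^p\rangle(t)/(p\log t)$. The proof, in Appendix~\ref{app:harm}, compares $N_m(x,r)$ with $m\,\omega(B(x,r))$ up to constant factors and an additive logarithm.

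\subsection{When the transport time is sharp}

At small tolerances, cancellations between energies no longer hide the error, and we can treat the break time~\eqref{eq:tstar} itself. Put
\[
   g_\ast(y)=\min_{E\in\R}g(E+\ii y),\qquad\kappa=\lim_{y\downarrow0}\frac{g_\ast(y)}{y}\in(0,\infty].
\]
The limit exists because $g(E+\ii y)/y$ decreases in $y$. If $K$ is a finite union of intervals, then $\kappa$ is $\pi$ times the minimum of the density of $\omega$ on $K$.

\begin{theorem}[Break time at small tolerance]\label{thm:precise}
Assume \textup{(H)} and write $\lambda=\log(1/\epsilon)$.
\begin{enumerate}
\item[(i)] There are $c,C>0$ such that, for $m\ge2$ and $C\log m\le\lambda\le cm$, we have $t_\ast(m;\epsilon)\asymp\lambda/y$, where $y$ solves $m\,g_\ast(y)=\lambda$.
\item[(ii)] If $m\to\infty$ with $\lambda/\log m\to\infty$ and $\lambda/m\to0$, then $t_\ast(m;\epsilon)/m\to2\kappa$.
\item[(iii)] Suppose also that $\inf_jb_j>0$. In the limit \textup{(ii)}, $t_\ast(m;\epsilon)/\tau_m\to1$ if $K$ is an interval, and $\liminf t_\ast(m;\epsilon)/\tau_m>1$ otherwise.
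\end{enumerate}
\end{theorem}

\noindent
In this setting, the law $t_\ast\simeq\tau_m$ does not require absolutely continuous spectrum, while a single gap is enough to make it fail.

\section{Examples}\label{sec:examples}

\paragraph{Self-similar measures.}
Let $\mu$ be a non-atomic self-similar measure generated by finitely many contracting similarities of $\R$ with positive weights. Overlaps are allowed. Then (H) holds.

To see this, use the bound $\mu(B(x,r))\le Cr^\gamma$, valid for some $\gamma>0$~\cite[Proposition~2.2]{FengLau}. For small $R$, write $\mu$ as a convex combination of rescaled copies with diameters between $cR$ and $R/2$. If $r\le R/2$, a copy that meets $B(x,r)$ lies in $B(x,R)$, and it gives $B(x,r)$ at most a fraction $C(r/R)^\gamma$ of its mass. This proves~\eqref{eq:diffuse}. Each copy has weight at least $cR^D$ for a fixed $D$, which proves the lower bound in (H).

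\paragraph{The middle-third Cantor measure.}
We use two known facts about the middle-third set~\cite{Carleson,MV,Volberg}. First, $\omega$ is boundedly equivalent to the Gibbs measure of a H\"older potential $\phi$ on the binary shift, with pressure $\mathsf P(\phi)=0$. Second, the dimension of $\omega$ is less than $\log2/\log3$, so $\phi$ is not cohomologous to a constant.

For $t\asymp3^n$, summing over the $2^n$ intervals $I$ of generation $n$ gives
\[
   \int\ell^p\,\dd\mu\asymp2^{-n}\sum_I\omega(I)^{-p}\asymp2^{-n}\e^{n\mathsf P(-p\phi)}.
\]
Hence Theorem~\ref{thm:harm} yields, for $p>0$,
\[
   \langle n^p\rangle(t)=t^{p\beta(p)+o(1)},\qquad\beta(p)=\frac{\mathsf P(-p\phi)-\log2}{p\log3}.
\]
The pressure is strictly convex and $\mathsf P(0)=\log2$. The formula therefore defines a strictly increasing function on $\R$, with $\beta(-1)=\log2/\log3$.

We also have $\sup\beta<1$. Near each $x\in K$ there is a gap of length comparable to $y$, and on its middle part $g\ge c\,g(x+\ii y)$ by Harnack's inequality. The Poisson formula
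\[
   \frac{g(x+\ii y)}{y}=\frac1\pi\int\frac{g(s)\,\dd s}{(s-x)^2+y^2}
\]
then shows that the left side drops by a fixed factor when $y$ doubles. By~\eqref{eq:omegag} below, $\ell(E,t)\le Ct^{1-c}$. Consequently,
\[
   \frac{\log2}{\log3}<\beta(0)<\beta(p)<1\qquad(p>0).
\]
By the ergodic theorem, $\log\ell(E,t)/\log t\to\beta(0)$ for $\mu$-almost every $E$. For each sufficiently small fixed $\epsilon$, the three break times of Definition~\ref{def:errors} are therefore $m^{1/\beta(0)+o(1)}$. They are finite, but not linear in $m$.

\paragraph{Ballistic motion with singular spectrum.}
Let the ternary digits of $E\in[0,1]$ be independent with probabilities $(a,1-2a,a)$, where $0<a<1/3$. The law $\mu$ of $E$ is self-similar and singular continuous, and its dimension tends to zero with $a$. It is also doubling.

For a doubling measure on an interval, consecutive zeros of $p_m$ away from the endpoints are at distance comparable to $1/m$~\cite{MT}. Theorem~\ref{thm:sat}, with a large fixed $k$, then gives $\EE^{\rm tail}_m(t)\ge c$ for $m=\lfloor ct\rfloor$ and all large $t$. A fixed fraction of the state thus moves ballistically.

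\paragraph{A dimerized chain.}
Let $\alpha_j=0$, and let the hoppings alternate between $b_0$ and $b_1<b_0$. The spectral measure lives on two bands with square-root edges, so (H) holds. Here $2\kappa=1/b_1$. In the limit of Theorem~\ref{thm:precise}(ii), $t_\ast/\tau_m\to2b_0/(b_0+b_1)>1$.

\section{Implications for Krylov simulation and Hamiltonian learning}\label{sec:discussion}

\subsection{How large a Krylov dimension is needed}

To reach time $T$ with tolerance $\epsilon$, take $k$ as in Corollary~\ref{cor:rule} and continue the recursion until $W_m(k/(100T),k)\le\epsilon/16$. This rule is valid on every chain, including chains with unbounded hoppings. For diffuse spectra, no other choice of vector in $\KK_m$ extends the horizon by more than a power of $\log(1/\epsilon)$, up to a constant factor in the tolerance. Under (H), the required dimension is an upper quantile of $\ell(E,T)$ at a level comparable to $\epsilon$, up to powers of $\log T$.

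The results have some limits. They assume exact arithmetic, and neither the constants nor the logarithms are optimized. Theorem~\ref{thm:sat} says nothing about weight in sharp lines, for which the rule can be pessimistic. At fixed tolerance, we do not bound the actual break time~\eqref{eq:tstar} from above.

\subsection{Restricted Hamiltonian learning}

Suppose that single-probe data have determined $J_m$ exactly. The lower bound on $\EE^{\rm ret}_m$ then limits every method of extrapolation. At any time covered by the second part of Corollary~\ref{cor:rule}, two systems with this same $J_m$ have return amplitudes differing by more than $\epsilon$. Any prediction based on $J_m$ alone is wrong by more than $\epsilon/2$ for one of them. A longer guaranteed horizon requires further assumptions on the rest of the chain.

\section{Conclusion}\label{sec:conclusion}

For diffuse spectral measures, the local Ritz spacing controls the Krylov tail, the Lanczos state error, and the guaranteed return-amplitude error from both sides. Under (H), this spacing is fixed by the harmonic measure of the spectrum. The resulting depth $\ell(E,t)$ gives every positive moment of the Krylov position up to logarithms. Under the additional assumptions of Theorem~\ref{thm:precise}(iii), the transport time $\tau_m$ is the correct asymptotic break time exactly when the spectrum has no gaps.

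\appendix

\section{Proof of the light-cone bound}\label{app:cone}

Put $a=k/100$ and $f(x)=\e^{-\ii tx}$, where $|t|r\le a$. Let $\Omega_0=\{x\colon N_m(x,r)>k\}$, and let $\Omega_s$ be its closed $sr$-neighborhood. Then $N_m(E,4r)>k$ on $\Omega_3$.

\paragraph{Polynomials adapted to one energy.}
For every real $E$, there is a neighboring Ritz value $\theta_{j(E)}$ with $|L_{j(E)}(E)|\ge1/2$. This is a weak form of the Erd\H{o}s--Tur\'an inequality, and it has a short proof. Outside $(\theta_1,\theta_m)$, take the nearest Ritz value. If $E=(1-s)\theta_j+s\theta_{j+1}$, concavity of $\sum_{i\ne j,j+1}\log|x-\theta_i|$ on $[\theta_j,\theta_{j+1}]$ gives
\[
   L_j(E)^{1-s}L_{j+1}(E)^s\ge(1-s)^{1-s}s^s\ge\tfrac12.
\]

Let $\zeta=E+\ii Y$ with $E\in\Omega_3$ and $|Y|\ge r$, and let $j=j(E)$. Then
\[
   |L_j(\zeta)|^2=L_j(E)^2\prod_{i\ne j}\Big(1+\frac{Y^2}{(E-\theta_i)^2}\Big)\ge\frac14\Big(\frac{17}{16}\Big)^k\ge\frac14\e^{6a}.
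\]
Define $R_\zeta=L_j/L_j(\zeta)\in\KK_m$, so that $R_\zeta(\zeta)=1$. The points $E\in\Omega_3$ with a given $j(E)=j$ lie between $\theta_{j-1}$ and $\theta_{j+1}$ (read as $\mp\infty$ at the ends) and within $4r$ of a Ritz value. They therefore have total length at most $16r$. By~\eqref{eq:orth}, for fixed $Y$ and every $\sigma'\in\MM_m$,
\begin{equation}\label{eq:R}
   \int_{\Omega_3}\|R_{E+\ii Y}\|^2_{L^2(\sigma')}\,\dd E\le64\,r\,\e^{-6a}.
\end{equation}

\paragraph{A smooth cutoff.}
Let $\chi$ be the convolution of the indicator of $\Omega_1$ with the probability density proportional to $\e^{-ax^2/r^2}$. It is entire, and on the real line
\begin{equation}\label{eq:chi}
   0\le\chi\le1,\qquad\chi\ge1-\e^{-a}\ \text{ on }\Omega_0,\qquad\chi\le\e^{-4a}\ \text{ off }\Omega_3.
\end{equation}
Also $|\chi(E\pm\ii r)|\le\e^a\chi(E)$. On the lines $\operatorname{Im}z=\pm r$, we therefore have $|f\chi|\le\e^{2a}$ everywhere, and $|f\chi|\le\e^{-2a}$ where $\operatorname{Re}z\notin\Omega_3$.

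For real $x$, Cauchy's formula on the boundary of the strip $|\operatorname{Im}z|<r$ gives
\[
   f(x)\chi(x)=\frac1{2\pi\ii}\oint f(z)\chi(z)\Big(\frac1{z-x}-\frac1{z+2\ii r-x}\Big)\dd z.
\]
The bracket is at most $2r/|z-x|^2$ in modulus. Hence the part with $\operatorname{Re}z\notin\Omega_3$ contributes at most $C\e^{-2a}$, uniformly in $x$. The rest is a sum of four terms of the form
\[
   \int_{\Omega_3}\frac{h(E)}{\zeta-x}\,\dd E,\qquad\zeta=E+\ii Y,\quad Y\in\{-r,r,3r\},\quad|h|\le\e^{2a}.
\]

Replace $1/(\zeta-x)$ in these terms by the polynomial $(1-R_\zeta(x)^2)/(\zeta-x)$. This gives a polynomial $P_1$ of degree less than $2m$. Using $(1-R_\zeta(x))/(\zeta-x)$ instead gives $P_2\in\KK_m$. For every $\sigma'\in\MM_m$,
\begin{equation}\label{eq:approx}
   \|f\chi-P_1\|_{L^1(\sigma')}+\|f\chi-P_2\|^2_{L^2(\sigma')}\le C\e^{-2a}.
\end{equation}
The first bound follows from~\eqref{eq:R} and $|\zeta-x|\ge r$. The second follows from~\eqref{eq:R} and the Cauchy--Schwarz inequality, since $\int|\zeta-x|^{-2}\dd E\le\pi/r$.

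\paragraph{Conclusion.}
The integral of $P_1$ is the same for all measures in $\MM_m$. Taking $t=0$ in~\eqref{eq:approx} and using~\eqref{eq:chi}, we get
\begin{equation}\label{eq:mass}
   \int(1-\chi)\,\dd\sigma'\le W_\sigma(r,k)+C\e^{-a},\qquad\sigma,\sigma'\in\MM_m.
\end{equation}
Since $W_{\sigma'}(4r,k)\le\sigma'(\R\setminus\Omega_3)$, this and~\eqref{eq:chi} prove~\eqref{eq:transfer}.

Now split $f=f\chi+f(1-\chi)$. Equations~\eqref{eq:approx} and~\eqref{eq:mass} give
\[
   \EE^{\rm ret}_m(t)\le2W_\sigma(r,k)+C\e^{-a},\qquad\|f-P_2\|^2_{L^2(\sigma')}\le2W_\sigma(r,k)+C\e^{-a}.
\]
The polynomial $\psi_m(t)-P_2$ lies in $\KK_m$, so its norms in $L^2(\mu)$ and $L^2(\mu_m)$ agree. Therefore
\[
   \|\psi(t)-\psi_m(t)\|\le\|f-P_2\|_{L^2(\mu)}+\|f-P_2\|_{L^2(\mu_m)}.
\]
Together with $\EE^{\rm tail}_m\le\EE^{\rm state}_m$, this proves~\eqref{eq:cone}. \qed

\section{Proof of saturation}\label{app:sat}

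\subsection{Reduction to one approximation problem}

Let $\varphi(x)=|2+\e^{-\ii tx}|=\sqrt{5+4\cos tx}$, which takes values in $[1,3]$. Put
\[
   \Delta=\inf_{P\in\KK_m}\int(|P|-\varphi)^2\,\dd\mu.
\]

\begin{lemma}\label{lem:reduce}
We have $\Delta\le\EE^{\rm tail}_m(t)\le\EE^{\rm state}_m(t)$ and $\Delta\le8\,\EE^{\rm ret}_m(t)$.
\end{lemma}

\begin{proof}
The first inequality follows from $\big||2+P|-\varphi\big|\le|P-\e^{-\ii tx}|$. The second holds because $\psi_m(t)\in\KK_m$.

For the last one, consider the convex set of moment vectors, of orders $1,\dots,2m-1$, of probability measures on $\R$. The moment vector of $\mu$ is an interior point. Otherwise a supporting hyperplane would give a nonzero, nonnegative polynomial of degree less than $2m$ that vanishes on the support of $\mu$. This is impossible, because it would have more than $m$ double zeros.

The supremum of $\int\cos tx\,\dd\sigma$ at fixed moments is a bounded concave function of the moments. It therefore has an affine majorant that touches it at this interior point. Evaluating the majorant on point masses gives a polynomial $Q$ of degree less than $2m$ with
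\[
   Q(x)\ge\cos tx\ \text{ on }\R,\qquad\int Q\,\dd\mu=\sup_{\sigma\in\MM_m}\int\cos tx\,\dd\sigma.
\]
The polynomial $5+4Q$ is positive on $\R$, so it equals $|P|^2$ for some $P\in\KK_m$. Since $|P|\ge\varphi$,
\[
   \Delta\le\int(|P|^2-\varphi^2)\,\dd\mu=4\int(Q-\cos tx)\,\dd\mu\le8\,\EE^{\rm ret}_m(t).\qedhere
\]
\end{proof}

\subsection{Local form of a Krylov vector}

Divide $\R$ into half-open cells $I$ of length $Y$, with centers $x_I$. Call $\theta_j$ \emph{far} from $I$ if $|\theta_j-x_I|>Y$, and let $q_I(x)=\prod_{\rm far}(x-\theta_j)$.

\begin{lemma}\label{lem:local}
Let $P\in\KK_m$. For the cells with $N_m(x_I,Y)\le k$, there are polynomials $Q_I$ of degree less than $2k$ such that
\[
   \sum_I\int_I|P-q_IQ_I|^2\,\dd\mu\le4^{1-k}\,\|P\|^2_{L^2(\mu)}.
\]
\end{lemma}

\begin{proof}
Expand $P=\sum_jc_je_j$ in the orthonormal basis $e_j=L_j/\sqrt{w_j}$, and set
\[
   \mathcal R_I(x)=(x-x_I)^k\sum_{\rm far}\frac{c_j}{(\theta_j-x_I)^k}\,e_j(x).
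\]
Then $P-\mathcal R_I$ vanishes at all far Ritz values and has degree less than $m+k$. Since $\deg q_I\ge m-k$, we can write $P-\mathcal R_I=q_IQ_I$ with $\deg Q_I<2k$.

On $I$ we have $|x-x_I|\le Y/2$. Orthonormality gives
\[
   \int_I|\mathcal R_I|^2\,\dd\mu\le\sum_{\rm far}|c_j|^2\Big(\frac{Y}{2|\theta_j-x_I|}\Big)^{2k}.
\]
For fixed $j$, the sum of the last factor over the cells from which $\theta_j$ is far is at most $2\cdot4^{-k}\sum_{n\ge1}n^{-2k}\le4^{1-k}$.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $0<\eta<1$, and let $u=|q_IQ|$ on $I$, where $\deg Q<2k$. Then the set
\[
   Z=\{x\in I\colon\tfrac12\le u(x)\le4,\ |u'(x)|\ge\eta t\}
\]
is covered by $Ck$ intervals of total length at most $Ck/(\eta t)$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
We may assume $Q\ne0$. Write $(\log u)'=h_1+h_2$, where $h_1=q_I'/q_I$ and $h_2=\operatorname{Re}(Q'/Q)$. The function $h_1$ is continuous and monotone on $I$. The function $h_2$ is rational of degree $O(k)$.

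The classical weak-type bound for logarithmic derivatives~\cite[Section~5.6]{BE} states that, for any complex polynomial $Q$ and any $s>0$, the set $\{x\in\R\colon|Q'/Q|>s\}$ has length at most $C\deg Q/s$. Thus $\{|h_2|>\eta t/16\}$ consists of $O(k)$ intervals of total length at most $Ck/(\eta t)$.

On $Z$ we have $|h_1+h_2|\ge\eta t/4$. The remaining part of $Z$ therefore lies in
\[
   \{x\in I\colon|h_2|\le\eta t/16,\ |h_1|\ge3\eta t/16\}.
\]
This set has $O(k)$ components. On each one, $\log u$ is monotone with slope at least $\eta t/8$ in modulus. The condition $\frac12\le u\le4$ then selects an interval of length at most $C/(\eta t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sat}}

We will choose a small $\eta<1/2$ and then a large $\Lambda$, both depending only on $C_0$ and $\gamma$. Take $Y$ such that $tY$ is an integer between $\Lambda k^{1/\gamma}$ and $2\Lambda k^{1/\gamma}$. Put
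\[
   S=\{x\colon N_m(x,(k+1)Y)\le k\}.
\]
By Lemma~\ref{lem:reduce}, it suffices to prove that every $P\in\KK_m$ satisfies
\begin{equation}\label{eq:goal}
   \int(|P|-\varphi)^2\,\dd\mu\ge c\,\nu(S)-C\,2^{-k}.
\end{equation}
We may assume that $\nu(S)>2^{-k}$. We may also assume that the left side is at most one, so that $\|P\|_{L^2(\mu)}\le4$.

\paragraph{Choice of a neighborhood.}
Let $S_0$ be the union of the cells that meet $S$. Obtain $S_{i+1}$ from $S_i$ by adding all adjacent cells. Since $\nu(\R)\le1$, there is an $i<k$ with
\[
   \nu(S_{i+1})\le2\nu(S_i).
\]
The center of each cell $I\subset S_i$ is within $kY$ of a point of $S$, so $N_m(x_I,Y)\le k$. Apply Lemma~\ref{lem:local}, and define $u=|q_IQ_I|$ on each such cell. Let
\[
   \mathcal F=\{x\in S_i\colon|u(x)-\varphi(x)|\le\eta\}.
\]
We show that $\nu(\mathcal F)\le\nu(S_i)/2$. Divide each cell into windows of length $1/t$, and write $3V$ for the concentric triple of an interval $V$.

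\paragraph{Windows that meet $Z$.}
By Lemma~\ref{lem:osc}, a cell $I$ contains at most $Ck/\eta$ such windows. By~\eqref{eq:diffuse}, each has mass at most $C_0(tY)^{-\gamma}\nu(3I)$. Their total mass over all cells of $S_i$ is at most $C\eta^{-1}\Lambda^{-\gamma}\nu(S_{i+1})$.

\paragraph{The other windows.}
On such a window $V$, the function $\min(4,\max(\frac12,u))$ varies by at most $\eta$, and it equals $u$ on $\mathcal F$. Hence $\varphi$ varies by at most $3\eta$ on $\mathcal F\cap V$, and $\cos tx$ varies there by at most $5\eta$. It follows that $\mathcal F\cap V$ lies in at most two intervals of length $C\sqrt\eta/t$. Applying~\eqref{eq:diffuse} with $R=1/t$ gives
\[
   \nu(\mathcal F\cap V)\le C\eta^{\gamma/2}\,\nu(3V).
\]
The sum over these windows is at most $C\eta^{\gamma/2}\nu(S_{i+1})$.

\paragraph{Conclusion.}
Choose $\eta$ and then $\Lambda$ so that the two contributions add up to at most $\nu(S_{i+1})/4$. Then $\nu(\mathcal F)\le\nu(S_i)/2$. Since $\nu\le\mu$, Lemma~\ref{lem:local} gives
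\[
   \frac{\eta^2}{2}\,\nu(S)\le\int_{S_i}(u-\varphi)^2\,\dd\nu\le2\int(|P|-\varphi)^2\,\dd\mu+32\cdot4^{1-k}.
\]
This is~\eqref{eq:goal}. We used~\eqref{eq:diffuse} only at scales between a constant multiple of $\sqrt\eta/t$ and $Y$. \qed

\section{From Ritz values to harmonic measure}\label{app:harm}

\subsection{Potential estimates}

Assume (H). If $x\in K$ and $B(x,R)\setminus B(x,r)$ misses $K$, then~\eqref{eq:diffuse} bounds $R/r$. Thus $K$ is uniformly perfect. Such a set satisfies a uniform capacity density condition~\cite{Pommerenke}. As a consequence~\cite{Ancona}, $g$ is continuous, it vanishes on $K$, and for some $\delta>0$,
\[
   \max_{|z-x|\le r}g\le C(r/R)^\delta\max_{|z-x|\le R}g,\qquad x\in K,\quad0<r\le R\le2.
\]
The function $g(E+\ii y)$ increases with $|y|$, and it is positive and harmonic for $y>0$. By Harnack's inequality, the maximum on the right is at most $Cg(x+\ii R)$, and $g(E+\ii y)/y$ decreases in $y$. Hence, for $x\in K$,
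\begin{equation}\label{eq:scaling}
   \frac rR\,g(x+\ii R)\le g(x+\ii r)\le C\Big(\frac rR\Big)^\delta g(x+\ii R).
\end{equation}

\begin{lemma}\label{lem:pot}
For $z=E+\ii y$ with $E\in\R$ and $0<y\le2$,
\[
   \big|\log|p_m(z)|-m\,g(z)\big|\le C\log(4m/y).
\]
\end{lemma}

\begin{proof}
The Bernstein--Walsh inequality gives $|p_m(z)|\le\|p_m\|_K\,\e^{mg(z)}$, where $\|\cdot\|_K$ is the maximum on $K$. Since $g\le C\dist(\cdot,K)^\delta$, Cauchy's estimate shows that $|p_m|\ge\|p_m\|_K/2$ on a ball of radius $cm^{-1/\delta}$ centered in $K$. The lower bound in (H) then gives $\|p_m\|_K\le Cm^C$. This proves the upper estimate.

For the lower estimate, let $Q$ have degree $m-1$, leading coefficient $(\capa K)^{1-m}$, and zeros at the quantiles of $\omega$. The distribution functions of its zeros and of $(m-1)\omega$ then differ by at most one. Integration by parts gives
\[
   \big|\log|Q(z)|-(m-1)g(z)\big|\le C\log(4/y).
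\]
As $Q$ has real zeros, $|Q(x)|\le|Q(x+\ii m^{-1/\delta})|\le Cm^C$ on $K$. Expanding $Q$ in the $p_j$ yields
\[
   \Sigma_m(z):=\sum_{j<m}|p_j(z)|^2\ge\frac{|Q(z)|^2}{\|Q\|^2_{L^2(\mu)}}\ge\Big(\frac{y}{4m}\Big)^C\e^{2(m-1)g(z)}.
\]
By the recurrence, $J_m-z$ maps the vector $(p_j(z))_{j<m}$ to a vector of norm $b_{m-1}|p_m(z)|$. Hence $b_{m-1}|p_m(z)|\ge d\,\Sigma_m(z)^{1/2}$, where $d$ is the distance from $z$ to the convex hull of $K$. Finally, $b_{m-1}\le C$ and $\e^{g(z)}\le Cd/y$.
\end{proof}

\begin{lemma}\label{lem:count}
For $x\in K$ and $0<r\le1$,
\begin{gather}
   \omega(B(x,r))\asymp g(x+\ii r),\label{eq:omegag}\\
   c\,m\,\omega(B(x,r))-C\log\frac{4m}r\le N_m(x,r)\le C\,m\,\omega(B(x,r))+C\log\frac{4m}r.\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
We treat two measures $\xi$ together. For $\xi=m\omega$, put $U(y)=mg(x+\ii y)$ and $\mathcal L=0$. For $\xi=\sum_j\delta_{\theta_j}$, put $U(y)=\log|p_m(x+\ii y)|$ and $\mathcal L=\log(4m/r)$. In both cases
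\[
   \Xi(y):=yU'(y)=\int\frac{y^2\,\dd\xi(s)}{(s-x)^2+y^2}
\]
increases with $y$. By~\eqref{eq:scaling}, we can fix $\Lambda_0>1$ such that $g(x+\ii y/\Lambda_0)\le g(x+\ii y)/2$. Monotonicity gives
\[
   \frac{U(y)-U(y/\Lambda_0)}{\log\Lambda_0}\le\Xi(y)\le\frac{U(2y)-U(y)}{\log2}.
\]
For $y\le r$ comparable to $r$, Lemma~\ref{lem:pot} and~\eqref{eq:scaling} now imply
\[
   c\,m\,g(x+\ii y)-C\mathcal L\le\Xi(y)\le C\,m\,g(x+\ii y)+C\mathcal L.
\]
Here only the constants multiplying $\mathcal L$ depend on $r/y$.

The closed ball of radius $r$ has $\xi$-mass at most $2\,\Xi(r)$. In the other direction, for $\Lambda>1$,
\[
   \xi(B(x,r))\ge\Xi(r/\Lambda)-2\Lambda^{-2}\,\Xi(r)\ge\Big(\frac c\Lambda-\frac C{\Lambda^2}\Big)m\,g(x+\ii r)-C_\Lambda\mathcal L.
\]
Taking a large fixed $\Lambda$ proves both statements.
\end{proof}

In particular, $\omega$ has support $K$. For $E\in K$ and $t\ge1$, we have $ct^\delta\le\ell(E,t)\le Ct$.

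\subsection{Proof of Theorem~\ref{thm:harm}}

Suppose first that $m\le t^2$. Let $k=\lceil C_2\log t\rceil$, with $C_2$ large enough that the additive errors in Theorems~\ref{thm:cone} and~\ref{thm:sat} are at most $t^{-q}$. We also take it large enough that the logarithmic terms in~\eqref{eq:count} are at most $k/2$ for $r\ge1/t$.

If $E\in K$ and $N_m(E,1/t)\le k$, then~\eqref{eq:count} gives $m/\ell(E,t)\le C\log t$. Theorem~\ref{thm:cone}, with $\sigma=\mu$ and $r=1/t$, proves~\eqref{eq:harmup}.

For $r=Ck^{1+1/\gamma}/t$, equations~\eqref{eq:scaling}--\eqref{eq:count} give
\[
   N_m(E,r)\le\frac{Cmk^{1+1/\gamma}}{\ell(E,t)}+\frac k2.
\]
This is at most $k$ when $\ell(E,t)\ge2Cmk^{1/\gamma}$. Theorem~\ref{thm:sat}, with $\nu=\mu$, proves~\eqref{eq:harmlow}.

Now let $m>t^2$, with $t$ large. The set in~\eqref{eq:harmlow} is empty. By~\eqref{eq:count}, $N_m(E,1/t)>cm/t$ on all of $K$. Theorem~\ref{thm:cone} then gives $\sup_{|s|\le t}\EE_m(s)\le C\e^{-cm/t}$, which implies~\eqref{eq:harmup}.

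Finally,
\[
   \langle n^p\rangle(t)=\sum_{m\ge1}\big(m^p-(m-1)^p\big)\,\EE^{\rm tail}_m(t).
\]
Insert the bounds with $q=2p$. The additive errors and the terms with $m>t^2$ contribute $O(1)$. The remaining sums telescope for each $E$. Since $\ell\ge ct^\delta$, the $O(1)$ terms and the rounding to integers are negligible, and~\eqref{eq:moments} follows. \qed

\subsection{Proof of Theorem~\ref{thm:precise}}

For $\operatorname{Im}z>0$, put
\[
   F(z)=\int\frac{\dd(\mu-\mu_m)(x)}{x-z}=\ii\int_0^\infty\e^{\ii zs}\big(A(s)-A_m(s)\big)\,\dd s.
\]
The Gauss rule integrates $(1-p_m(x)^2/p_m(z)^2)/(x-z)$ exactly, so
\[
   F(z)=\frac1{p_m(z)^2}\int\frac{p_m(x)^2\,\dd\mu(x)}{x-z}.
\]
Let $z=E+\ii y$ with $y\le1$. The last integral has modulus at most $1/y$. Its imaginary part is at least $cy$ when $E$ lies in the convex hull of $K$, which is where the minimum defining $g_\ast$ is attained.

Restrict to $m\ge2$ and to $y$ with $mg_\ast(y)\ge1$, so that $y\ge cm^{-1/\delta}$. Lemma~\ref{lem:pot} and the integrability of $\e^{-2g}$ along horizontal lines give
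\[
   \int|F(E+\ii y)|\,\dd E\le m^C\e^{-2mg_\ast(y)},\qquad\max_E|F(E+\ii y)|\ge m^{-C}\e^{-2mg_\ast(y)}.
\]
Fourier inversion bounds $|A(t)-A_m(t)|$ by $\e^{yt}\int|F|\,\dd E$. The definition of $t_\ast$ bounds $|F|$ by $(\epsilon+2\e^{-yt_\ast})/y$. When $\lambda/\log m$ is sufficiently large, we obtain
\begin{align}
   y\,t_\ast&\ge2mg_\ast(y)-\lambda-C\log m,\label{eq:tlow}\\
   y\,t_\ast&\le2mg_\ast(y)+C\log m\qquad\text{if }mg_\ast(y)\le\lambda/4.\label{eq:tup}
\end{align}

\paragraph{Part (i).}
Use~\eqref{eq:tlow} at the height where $mg_\ast=\lambda$, and~\eqref{eq:tup} at the height where $mg_\ast=\lambda/4$. It remains to see that these heights are comparable. Harnack's inequality in $\mathbb C\setminus K$ and monotonicity in $y$ give $g(E+\ii y)\ge c\,g(x+\ii y)$, where $x$ is a point of $K$ nearest to $E$. Thus $g_\ast(y)\asymp\min_{x\in K}g(x+\ii y)$, and~\eqref{eq:scaling} gives the claim.

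\paragraph{Part (ii).}
Use~\eqref{eq:tlow} with $y\to0$ chosen so that $mg_\ast(y)/\lambda\to\infty$. Use~\eqref{eq:tup} with $mg_\ast(y)=\lambda/4$. In both cases $g_\ast(y)/y\to\kappa$.

\paragraph{Part (iii).}
By Lemma~\ref{lem:pot}, $(b_0\cdots b_{m-1})^{1/m}\to\capa K$, and the normalized Ritz distributions converge to $\omega$.

Suppose that $K$ is an interval of length $4b$. Then $2\kappa=1/b$. For such a support, convergence of the geometric mean to $b$ implies $m^{-1}\sum_{j<m}|b_j-b|\to0$~\cite{Simon}. Since $\inf_jb_j>0$, we get $\tau_m/m\to2\kappa$, as required.

For the converse we may assume $\kappa<\infty$, because $\tau_m\le Cm$. Fix a small $y>0$, and take $z=E_y+\ii y$ with $g(z)=g_\ast(y)$. Evaluate all polynomials at $z$. For $n\ge1$, put
\[
   x_n=\frac{|p_n|^2}{y\,\Sigma_n},\qquad\phi_n=\arg\frac{p_{n+1}}{p_n},\qquad h_n=\frac1{2y}\log\big[(1+yx_n)(1+yx_{n+1})\big].
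\]
Since $\Sigma_{n+1}=(1+yx_n)\Sigma_n$, Lemma~\ref{lem:pot} shows that the Ces\`aro mean of $h_n$ tends to $2g_\ast(y)/y\le2\kappa$.

The Christoffel--Darboux identity $y\Sigma_{n+1}=b_n\operatorname{Im}(p_{n+1}\overline{p_n})$ gives $\sin\phi_n>0$ and
\[
   \frac{x_n+x_{n+1}}2\ge\frac1{b_n\sin\phi_n}+\frac12\big(\sqrt{x_n}-\sqrt{x_{n+1}}\big)^2.
\]
If $x_n$ or $x_{n+1}$ exceeds a large constant, then $h_n\ge1+1/b_n$ for small $y$. Otherwise $h_n=(x_n+x_{n+1})/2-O(y)$. Also $|p_{n+1}/p_n|^2=(1+yx_n)x_{n+1}/x_n$. Hence, for each $\eta>0$ and all sufficiently small $y$,
\[
   h_n\ge\frac1{b_n}-Cy\quad\text{always},\qquad h_n\ge\frac1{b_n}+c(\eta)\quad\text{unless }\Big|\frac{p_{n+1}}{p_n}-\ii\Big|\le\eta.
\]
In particular, $\limsup\tau_m/m\le2\kappa$.

Suppose that $\tau_m/m\to2\kappa$ along a subsequence. Along it, the indices with $|p_{n+1}/p_n-\ii|>\eta$ have upper density at most $Cy/c(\eta)$. If neither $n-1$ nor $n$ is such an index, the recurrence gives
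\[
   |z-\alpha_n-\ii(b_n-b_{n-1})|\le C\eta.
\]
Let $y\to0$ along a sequence with $E_y\to E_\ast$, and then let $\eta\to0$. Along the subsequence of $m$, we obtain
\[
   \frac1m\sum_{1\le n<m}\big(|\alpha_n-E_\ast|+|b_n-b_{n-1}|\big)\to0.
\]
Thus, for each fixed $j$, the normalized trace of $(J_m-E_\ast)^j$ is $o(1)$ for odd $j$, and it is $m^{-1}\sum_{n<m}\binom{j}{j/2}b_n^j+o(1)$ for even $j$. Passing to a further subsequence, we see that $\omega$ is a mixture of arcsine laws on intervals centered at $E_\ast$. Its support $K$ is therefore an interval.

If $K$ is not an interval, it follows that $\limsup\tau_m/m<2\kappa$. Part (ii) completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{MKSI} S. Matsuura, Y. Kawamura, J. Salfi, and S. Iso, Krylov break times from an inhomogeneous Lieb--Robinson light cone, arXiv:2608.27399 (2026).
\bibitem{ParkLight} T. J. Park and J. C. Light, J. Chem. Phys. 85, 5870 (1986).
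\bibitem{HL} M. Hochbruck and C. Lubich, SIAM J. Numer. Anal. 34, 1911 (1997).
\bibitem{JAK} T. Jawecki, W. Auzinger, and O. Koch, BIT Numer. Math. 60, 157 (2020).
\bibitem{Ruffinelli} J. M. Ruffinelli, E. M. Fortes, D.~A. Wisniacki, and M. Larocca, Phys. Rev. A 106, 042423 (2022).
\bibitem{Martinez} P. Martinez-Azcona, M. Meyer-M\"olleringhof, A. del Campo, and A. S. Matsoukas-Roubeas, On information propagation in Krylov subspaces, arXiv:2610.03883 (2026).
\bibitem{Guarneri} I. Guarneri, Europhys. Lett. 10, 95 (1989).
\bibitem{Last} Y. Last, J. Funct. Anal. 142, 406 (1996).
\bibitem{BGT} J.-M. Barbaroux, F. Germinet, and S. Tcheremchantsev, Duke Math. J. 110, 161 (2001).
\bibitem{DT} D. Damanik and S. Tcheremchantsev, J. Amer. Math. Soc. 20, 799 (2007).
\bibitem{GM} I. Guarneri and G. Mantica, Phys. Rev. Lett. 73, 3379 (1994).
\bibitem{Mantica} G. Mantica, Physica D 103, 576 (1997).
\bibitem{Piechon} F. Pi\'echon, Phys. Rev. Lett. 76, 4372 (1996).
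\bibitem{GSB} I. Guarneri and H. Schulz-Baldes, Rev. Math. Phys. 11, 1249 (1999).
\bibitem{BSB} J.-M. Barbaroux and H. Schulz-Baldes, Ann. Inst. H. Poincar\'e Phys. Th\'eor. 71, 539 (1999).
\bibitem{BGS} J. Bellissard, I. Guarneri, and H. Schulz-Baldes, Commun. Math. Phys. 227, 515 (2002).
\bibitem{Strings} Krylov complexity of confined strings: every band counts, arXiv:2612.37196 (2026).
\bibitem{StahlTotik} H. Stahl and V. Totik, \emph{General Orthogonal Polynomials}, Cambridge University Press (1992).
\bibitem{Kuijlaars} A. B. J. Kuijlaars, SIAM Rev. 48, 3 (2006).
\bibitem{ET} P. Erd\H{o}s and P. Tur\'an, On interpolation III, Ann. of Math. 41, 510 (1940).
\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems}, Interscience (1966).
\bibitem{FengLau} D.-J. Feng and K.-S. Lau, J. Math. Pures Appl. 92, 407 (2009).
\bibitem{Carleson} L. Carleson, Ann. Acad. Sci. Fenn. Ser. A I Math. 10, 113 (1985).
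\bibitem{MV} N. Makarov and A. Volberg, On the harmonic measure of discontinuous fractals, LOMI preprint E-6-86 (1986).
\bibitem{Volberg} A. Volberg, Michigan Math. J. 40, 239 (1993).
\bibitem{MT} G. Mastroianni and V. Totik, Uniform spacing of zeros of orthogonal polynomials, Constr. Approx. 32, 181 (2010).
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer (1995).
\bibitem{Pommerenke} Ch. Pommerenke, Arch. Math. 32, 192 (1979).
\bibitem{Ancona} A. Ancona, J. London Math. Soc. (2) 34, 274 (1986).
\bibitem{Simon} B. Simon, Regularity and the Ces\`aro--Nevai class, J. Approx. Theory 156, 142 (2009).
\end{thebibliography}

\end{document}
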